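# A Trichotomy for Infinite-Horizon Multicriteria MDPs with Deterministic Markov Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Algebraic backward induction computes, at a finite horizon, the non-dominated values of a Markov Decision Process (MDP) whose criteria are partially ordered by importance. Perny, Spanjaard and Weng expected their approach to extend to the infinite horizon. We determine how far such an extension can go, for discounted rewards and deterministic Markov policies compared at all initial states. For each fixed importance order and rational discount factor, deciding whether an optimal value lies within a given distance of a given vector is polynomial, $\Sigma^0_1$-complete or $\Sigma^1_1$-complete, according to a simple test on the order. The last case already arises with three criteria and a single priority. In that case we construct one finite MDP for which no computable, or even hyperarithmetical, sequence of finite sets converges to the optimal set in Hausdorff distance.

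## 1 Introduction

In discounted planning with a scalar reward, the infinite horizon is handled by letting backward induction run: its iterates converge to the optimal value. The algebraic MDPs of [Perny *et al.*, 2005] carry finite-horizon backward induction over to partially ordered rewards. One of their examples compares reward vectors through an importance order on criteria [Grosof, 1991; Junker, 2002]. Their conclusion suggests that a suitable topology would give an infinite-horizon version of the theory.

We examine this suggestion on that example. Call *core* what remains of the importance order after repeatedly removing a criterion that is more important than all the others. For discounted rewards and deterministic Markov policies, three situations occur:

• *The core is empty.* Preferences are lexicographic, and the optimal value can be computed in polynomial time.

• *The core is nonempty and contains no priority.* Some algorithm converges to the set of optimal values in Hausdorff distance, but none can guarantee a prescribed accuracy.

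• *The core contains a priority.* No algorithm converges, even on one fixed MDP. Locating the optimal set is $\Sigma^1_1$-complete, and so is harder than every finite iterate of the halting problem.

The first case is the familiar lexicographic one, see e.g. [Gábor *et al.*, 1998]. Our contribution is the other two, and chiefly the third. Mixing lexicographic and Pareto preferences turns out to be far harder than using either alone.

Set-valued dynamic programming at an infinite horizon was studied by [White, 1982], and its sensitivity to the class of policies is discussed in [Mifrani, 2023]. Recently, [Feinstein *et al.*, 2026] characterized the value functions of randomized Markov policies as a greatest fixed point. Achieving a given vector is polynomial with randomization and NP-complete with deterministic stationary policies [Chatterjee *et al.*, 2006; Delgrange *et al.*, 2020]. With deterministic non-stationary policies, it contains the target discounted-sum problem [Boker *et al.*, 2015].

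Undecidability is known under partial observation [Madani *et al.*, 2003] and for deterministic strategies in multi-objective stochastic games [Chen *et al.*, 2013]. The closest high-undecidability result we know concerns history-dependent strategies for nested branching-time formulas [Brázdil *et al.*, 2006]. Ours uses only expected discounted rewards in a fully observed MDP, and it holds for an approximate question.

Section 2 gives the setting and the main theorem, and Section 3 proves the upper bounds. In Section 4 we build an MDP component that checks computations. Section 5 uses it to prove the lower bounds.

## 2 Optimal Sets in Multicriteria MDPs

Fix a rational $\gamma\in(0,1)$ and a finite set $Q$ of criteria with a strict partial order $\rhd$, read "is more important than". For $u,v\in\mathbb R^Q$, let

$$u\succeq v\iff \text{for each } i \text{ with } u_i<v_i \text{ there is } j\rhd i \text{ with } u_j>v_j.$$

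An MDP $(S,A,T,R)$ has finitely many states and actions, rational transition probabilities, and rewards in $\mathbb Q^Q$. Action sets may depend on the state, since they can be equalized by duplicating actions. A *policy* is a sequence $\pi=(\delta_0,\delta_1,\dots)$ of decision rules $\delta_t:S\to A$. Its value is

$$v^\pi(s)=\mathbb E^\pi_s\sum_{t\ge0}\gamma^tR(s_t,\delta_t(s_t)).$$

As in [Perny *et al.*, 2005], $v\succeq v'$ means that $v(s)\succeq v'(s)$ for all $s$. If also $v\neq v'$, then $v$ *dominates* $v'$.

Let $W_\infty$ be the set of all $v^\pi$, and $W_t$ the finite set of their $t$-step truncations $v^\pi_t$. The *optimal sets* $V_\infty$ and $V_t$ consist of the non-dominated elements of $W_\infty$ and $W_t$. Thus $V_t$ is the set sought by the algebraic Jacobi algorithm at horizon $t$. Distances use the maximum norm. We have

$$\|v^\pi-v^\pi_t\|\le\eta_t:=\gamma^t\|R\|/(1-\gamma).$$

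Hence $W_\infty$ is a continuous image of the compact space of policies, and is compact.

**Example 1** *Take two criteria, the first more important than the second. State $u$ is absorbing and pays $(1-\gamma,0)$. In state $s$, one action pays $(\gamma,0)$ and leads to a zero-reward sink. The other pays $(0,\lambda)$, with $\lambda>0$, and leads to $u$. Their $t$-step values are $(\gamma,0)$ and $(\gamma-\gamma^t,\lambda)$, so $V_t$ does not depend on $\lambda$. At the infinite horizon, the optimal value at $s$ is $(\gamma,\lambda)$.*

So no topology with unique limits makes $V_t$ always converge to $V_\infty$. This example is easily solved by another method, and the real question is whether some other method always exists. We therefore study the following problem.

> NEAR. Given an MDP, a rational vector $z$ and a rational $r>0$, is $\operatorname{dist}(z,V_\infty)<r$?

We recall some notions from [Rogers, 1967]. The class $\Sigma^0_1$ consists of the recursively enumerable sets. A set is $\Sigma^1_1$ if it is defined by an existential quantifier over infinite sequences, followed by an arithmetical condition. A set is *hyperarithmetical* if both it and its complement are $\Sigma^1_1$. The hyperarithmetical sets include the computable ones, are closed under arithmetical definitions, and include no $\Sigma^1_1$-complete set. By a theorem of Kleene, there is a uniformly decidable sequence of trees $\mathcal T_e\subseteq\mathbb N^*$ such that

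$$I=\{e:\mathcal T_e\text{ has an infinite branch}\}$$

is $\Sigma^1_1$-complete.

**Definition 1** *The* core *of $(Q,\rhd)$ is obtained by deleting the greatest element for as long as there is one.*

A nonempty core has at least two maximal elements.

**Theorem 1** *Fix $\gamma$ and $(Q,\rhd)$.*

1. *If the core is empty, $V_\infty$ is a singleton computable in polynomial time.*
2. *If the core is a nonempty antichain, NEAR is $\Sigma^0_1$-complete. Some algorithm, given an MDP, outputs finite sets converging to $V_\infty$ in Hausdorff distance. No algorithm, given an MDP and $r>0$, always outputs a finite set within Hausdorff distance $r$ of $V_\infty$.*
3. *Otherwise, NEAR is $\Sigma^1_1$-complete, already for one fixed MDP with three nonzero criteria. For this MDP, no hyperarithmetical sequence of finite sets of rational vectors converges to $V_\infty$ in Hausdorff distance.*

## 3 Upper Bounds

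We first reduce to the core.

**Proposition 1** *If $i$ is the greatest criterion, the action sets can be restricted in polynomial time so that $V_\infty$ is unchanged and all policies have the same value on $i$.*

**Proof.** Solve the scalar MDP for $i$ by linear programming, and keep the actions that attain the maximum in its Bellman equation. A policy is optimal for $i$ from $s$ exactly when, from $s$, it almost surely uses only kept actions [Puterman, 1994].

Given $\pi$, obtain $\pi'$ by replacing every other action with a kept one. At initial states where $\pi$ is optimal for $i$, the value does not change. At the remaining states, criterion $i$ strictly increases. Hence $v^{\pi'}$ equals or dominates $v^\pi$, and every element of $V_\infty$ is a value of the restricted MDP.

A value that dominates a value of the restricted MDP is optimal for $i$ at all states, so it is itself a value of the restricted MDP. The two optimal sets therefore coincide. ■

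Repeating this step proves part 1 of the theorem. If the core is an antichain, it leaves us with the componentwise order $\ge$.

**Proposition 2** *For the componentwise order, NEAR is in $\Sigma^0_1$, and one can compute finite sets converging to $V_\infty$ in Hausdorff distance.*

**Proof.** We claim that $\operatorname{dist}(z,V_\infty)<r$ if and only if there are $t$ and $u\in W_t$ such that

$$\forall u'\in W_t,\quad u'\ge u-2\eta_t\mathbf 1\ \Rightarrow\ \|u'-z\|+\eta_t<r. \tag{1}$$

Assume (1). Take $v\in W_\infty$ within $\eta_t$ of $u$. By compactness, there is $v^*\in V_\infty$ with $v^*\ge v$. Applying (1) to some $u'\in W_t$ within $\eta_t$ of $v^*$ gives $\|v^*-z\|<r$.

Conversely, let $v^*\in V_\infty$ satisfy $\|v^*-z\|<r$, and choose $u_t\in W_t$ within $\eta_t$ of $v^*$. If (1) fails for every $u_t$, we get $u'_t\in W_t$ with $u'_t\ge v^*-3\eta_t\mathbf 1$ and $\|u'_t-z\|\ge r-\eta_t$. A limit point of $(u'_t)$ lies in $W_\infty$ and dominates $v^*$, a contradiction. The claim follows, and (1) is decidable.

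We can thus enumerate the rational open balls $B_1,B_2,\dots$ that meet $V_\infty$. For each $i\le t$, search this list for a ball of radius less than $2^{-t}$ inside $B_i$. Let $U_t$ be the set of centers found. Every point of $U_t$ is within $2^{-t}$ of $V_\infty$. For any $\rho>0$, finitely many $B_i$ of diameter less than $\rho$ cover $V_\infty$. So for large $t$, every point of $V_\infty$ is within $\rho$ of $U_t$. ■

**Proposition 3** *For every importance order, NEAR is in $\Sigma^1_1$.*

**Proof.** NEAR asks for a policy $\pi$ such that $\|v^\pi-z\|<r$ and $v^\pi$ is not dominated. The first condition is arithmetical in $\pi$, and we show that the second is too.

Whether $v'$ dominates $v$ depends only on the sign pattern of $v'-v$. For a dominating pattern $\sigma$ and an integer $j\ge1$, let $P_{\sigma,j}$ be the closed set of vectors whose coordinates are $\ge1/j$, $\le-1/j$ or $0$, as prescribed by $\sigma$. By compactness, $v^\pi$ is dominated exactly when

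$$\exists\sigma,j\ \ \forall t\ \ \exists u\in W_t,\quad \operatorname{dist}(u-v^\pi_t,P_{\sigma,j})\le2\eta_t.\qquad■$$

## 4 Checking Computations in an MDP

### Alarm automata

**Definition 2** *An* alarm automaton *has a finite set of states, including distinct states $q_0$ and $q_{\rm rej}$, and an integer $C_0\ge1$. To each state other than $q_{\rm rej}$ and each letter $(x,y)\in\{0,1\}^2$, it assigns a successor state and an increment $k\in\mathbb N$.*

The automaton starts in $q_0$ and reads letters $(x_t,y_t)$ for $t\ge1$, stopping if it reaches $q_{\rm rej}$. Put $C_t=C_{t-1}+k_t$, where $k_t$ is the increment at step $t$, and put $y_0=1$. Whenever $y_t=1$, an alarm is set for time $t+C_t$. These times are distinct, because $t+C_t$ is strictly increasing.

A word is *punctual* if, at each of its positions $t\geq 1$, we have $y_t=1$ exactly when an alarm was set for time $t$. Each $x\in\{0,1\}^\omega$ determines a unique maximal punctual word, called the *word of $x$*. We say that $x$ is *rejected* if this word reaches $q_{\rm rej}$. We say that $x$ is *good* if it is not rejected and contains infinitely many 1s.

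We simulate counter machines whose counters start at zero. Their instructions are increment, decrement with zero test, halt, and a binary *choice* of the next instruction. The first instruction is not a halt. The simulation uses the prime encoding of [Minsky, 1967].

**Proposition 4** *From a counter machine one can compute an alarm automaton whose non-rejected sequences correspond to the infinite runs of the machine, as follows. Step $j$ of a run is assigned a time $t_j$, computable from the preceding steps, with $t_1<t_2<\cdots$. The sequence has its 1s exactly at the times $t_j$ of the steps that take branch 1 of a choice.*

**Proof.** Assign distinct primes $p_i$ to the counters. Let $m=\prod_i p_i$ and $C_0=m+1$. Counter values $(n_i)$ are represented by any integer $u\prod_i p_i^{n_i}$ with $u$ coprime to $m$.

A *round* ends at each letter with $y=1$ and simulates one instruction. In a punctual word, a round that starts with $C=N$ lasts exactly $N$ steps. The automaton stores the instruction and $C\bmod m$, so it knows which counters are zero when a round starts. It then selects and stores a factor $\alpha\ge1$. This is $p_i$ to increment counter $i$, $(m+1)/p_i$ to decrement it when it is nonzero, and $1$ otherwise.

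At the $l$-th step of the round, the increment is

$$\lfloor(\alpha-1)l\rfloor-\lfloor(\alpha-1)(l-1)\rfloor.$$

Since $\alpha m$ is an integer, this depends only on $\alpha$ and $l\bmod m$, so finitely many states suffice. Since $\alpha N$ is an integer, the round ends with $C=\alpha N$, which represents the updated counters.

If the instruction is a choice, the last bit $x_t$ of the round selects the branch. The automaton enters $q_{\rm rej}$ if it reads $x_t=1$ at any other time, or if the machine reaches a halt. Take $t_j$ to be the end of round $j$. ■

### The verifier

We describe transitions by their *weights* $\gamma T(s,a,s')$. The listed weights of an action sum to at most $\gamma$, and the remaining probability goes to a zero-reward sink. The *mass* of a state at time $t$ is $\gamma^t$ times the probability of being there. A value is thus a sum of rewards multiplied by masses.

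Fix an alarm automaton. A transition on $(x,y)$ with increment $k$ has *label* $(y,k)$, and there is one further label, *end*. Assign distinct powers of three $\kappa_\ell\geq1$ to the labels, and let $K$ be the largest. Choose an integer $E\ge1000K/\gamma$ and set

$$\varepsilon=1/E,\qquad\beta=\varepsilon^2,\qquad\langle x\rangle=3\sum_{t\ge1}x_t\beta^{t+1}.$$

If $x$ and $x'$ first differ at position $t$, then

$$2\beta^{t+1}<|\langle x\rangle-\langle x'\rangle|<4\beta^{t+1}. \tag{2}$$

The *verifier* consists of the automaton states, called *control states*, and two more states $p^+,p^-$. It has a scalar reward $X$:

| State | Action | Reward $X$ | Weights |
|---|---|---|---|
| $q\ne q_{\rm rej}$ | $(x,y)$, with label $\ell$ | $-\varepsilon\kappa_\ell+\beta(3x-y)$ | $\beta$ to the successor |
| any control state | end | $-\varepsilon\kappa_{\rm end}$ | none |
| $p^\pm$ | a label $\ell=(y,k)$ | $\varepsilon\kappa_\ell\pm y\beta^{k+1}$ | $\beta(1+\beta^k)/2$ to $p^\pm$, and $\beta(1-\beta^k)/2$ to $p^\mp$ |
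| $p^\pm$ | end | $\varepsilon\kappa_{\rm end}$ | none |

A second scalar reward $F$ equals $5\beta$ for *end* at $q_{\rm rej}$, and is zero elsewhere.

The verifier is entered at time 0 by an action *launch*. This action has $X$-reward $\beta^{C_0+1}$, weight $\beta$ to $q_0$, and weights $\beta(1\pm\beta^{C_0})/2$ to $p^\pm$. For a launching policy, $X^\pi$ and $F^\pi$ denote the two total values.

The counter $C_t$ is stored in the difference of the masses of $p^+$ and $p^-$. Storing data in masses is a standard device for probabilistic automata [Paz, 1971], where all states receive the same letter. Here the states act independently, and the terms $\varepsilon\kappa_\ell$ serve to detect disagreement.

A launching policy has a *fault at time $t$* if $t$ is the first time at which the occupied control state, $p^+$ and $p^-$ do not all use the same label. If all three play *end* together, the process stops without a fault.

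Until a fault or an end occurs, induction shows that the masses at time $t$ are $\beta^t$ on one control state and $\beta^t(1\pm\beta^{C_{t-1}})/2$ on $p^\pm$. At a fault-free step the terms $\varepsilon\kappa_\ell$ cancel. A common end therefore contributes $0$ to $X^\pi$, and a letter $(x'_t,y_t)$ contributes

$$(3x'_t-y_t)\beta^{t+1}+y_t\beta^{t+C_t+1}.$$

Suppose that $h\ge0$ letters have been read without fault, and let $X_h$ be the contribution of times $0,\dots,h$. Let $w_t\in\{0,1\}$ indicate whether an alarm has been set so far for time $t$, and put $x'_t=y_t=0$ for $t>h$. For any $x$,

$$X_h-\langle x\rangle=\sum_{t\ge1}d_t\beta^{t+1},\qquad d_t=3(x'_t-x_t)+w_t-y_t. \tag{3}$$

The $d_t$ are integers with $|d_t|\le4$. Moreover $d_1=\dots=d_h=0$ exactly when the letters read form a prefix of the word of $x$.

Under any launching policy, the verifier has mass at most $2\beta^t$ at time $t\geq1$, and all its rewards are at most $1/100$ in absolute value. Hence

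$$\text{the times}\ge t\text{ contribute at most }\beta^t/10\text{ in absolute value to }X^\pi. \tag{4}$$

**Proposition 5** *Let $\pi$ be a launching policy and $x\in\{0,1\}^\omega$.*

*(i) If there is a fault at time $t$, then $|X^\pi-\langle x\rangle|>5\beta^{t+1}$.*

*(ii) If $h$ letters are read without fault and do not form a prefix of the word of $x$, then $|X^\pi-\langle x\rangle|>\beta^{h+1}/2$.*

**Proof.** (i) Let $\kappa,\kappa^+,\kappa^-$ be the numbers assigned to the labels used at time $t$ by the control state, $p^+$ and $p^-$. These terms contribute $\varepsilon\beta^tD$, where

$$D=\Big(\frac{\kappa^++\kappa^-}2-\kappa\Big)+\beta^{C_{t-1}}\,\frac{\kappa^+-\kappa^-}2 .$$

Powers of three are odd, and they satisfy $\kappa^++\kappa^-=2\kappa$ only when all are equal. The bracket is therefore a nonzero integer, and $|D|\ge1/2$. Also $|D|\le K$, since $D+\kappa$ is a convex combination of $\kappa^+$ and $\kappa^-$.

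Apply (3) with $h=t-1$. The terms of index less than $t$ are integer multiples of $\beta^t$, because $1/\beta$ is an integer. In absolute value, the other terms total at most $5\beta^{t+1}$. The remaining rewards at time $t$ contribute at most $4\beta^{t+1}$, and later times at most $\beta^{t+1}$ by (4). Thus

$$\beta^{-t}(X^\pi-\langle x\rangle)=n+\varepsilon D+\rho,\qquad n\in\mathbb Z,\quad|\rho|\le10\beta.$$

Since $\varepsilon/2\le|\varepsilon D|\le1/1000$, the right side has absolute value at least $\varepsilon/2-10\beta>5\beta$.

(ii) Let $t\le h$ be least with $d_t\ne0$. By (3) and (4),

$$|X^\pi-\langle x\rangle|\ge\beta^{t+1}-5\beta^{t+2}-\beta^{h+1}/10>\beta^{h+1}/2.\qquad■$$

**Proposition 6** *(a) If some launching policy has $F^\pi>0$ and $|X^\pi-\langle x\rangle|\le F^\pi$, then $x$ is rejected. If $x$ is rejected, some launching policy has $|X^\pi-\langle x\rangle|<F^\pi$.*

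*(b) Some launching policy has $X^\pi=0$ if and only if $0^\omega$ is not rejected.*

**Proof.** (a) If $F^\pi>0$, the control reaches $q_{\rm rej}$ after some number $h$ of letters, and $F^\pi=5\beta^{h+2}$. By Proposition 5, these letters are read without fault and form a prefix of the word of $x$. So $x$ is rejected.

Conversely, suppose the word of $x$ reaches $q_{\rm rej}$ after $h$ letters. Follow it without fault and then play a common end. By (3), $|X^\pi-\langle x\rangle|\le4\beta^{h+2}/(1-\beta)<F^\pi$.

(b) If $0^\omega$ is not rejected, following its word forever gives $X^\pi=0$ by (3). Conversely, if $X^\pi=0$, Proposition 5 shows that there is no fault and that the policy follows the word of $0^\omega$. If it ended after $h$ letters, the last alarm set would still be pending, and (3) would give $X^\pi=\sum_{t>h}w_t\beta^{t+1}>0$. So it never ends, and never reaches $q_{\rm rej}$. ■

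Policies are compared at all initial states, including those of the verifier. The next fact lets us control these coordinates.

**Proposition 7** *Give the verifier the rewards $(F-X,F+X)$, or the rewards $(-X,X)$. From any verifier state, a policy whose first action is not* end *has a value that differs from the value of* end *by more than $\varepsilon$ in both coordinates, in opposite directions.*

**Proof.** If the first label is $\ell$, the $X$-value is within $4\beta$ of $\varepsilon\kappa_\ell$ at $p^\pm$, and of $-\varepsilon\kappa_\ell$ at a control state. For *end*, the error is zero. Distinct $\kappa_\ell$ differ by at least 2, and $F$-values lie in $[0,5\beta]$. Finally, $2\varepsilon-9\beta>\varepsilon$. ■

## 5 Lower Bounds

### Cores containing a priority

Choose distinct criteria $1,2,3$ in the core such that $1$ and $2$ are maximal in it and $1\rhd3$. All other criteria receive zero rewards. Whether or not $2\rhd3$, we have

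$$u\succeq v\ \Rightarrow\ (u_1\ge v_1\text{ and }u_2\ge v_2),\qquad (u_1>v_1\text{ and }u_2\ge v_2)\ \Rightarrow\ u\text{ dominates }v. \tag{5}$$

Give the verifier, including the action *launch*, the rewards $(F-X,F+X,0)$. Add three states.

- State $g$ has actions $x\in\{0,1\}$, with reward $(-3\beta x,3\beta x,0)$ and weight $\beta$ to $g$.
- State $g'$ has the same two actions, with weight $\beta$ to $g'$ instead. It also has an action *end*, with reward $(\beta,0,0)$ and no weights.
- State $s$ has three actions. *Claim* has reward $(0,0,1)$ and weight $\beta$ to $g$. *Truncate* has zero reward and weight $\beta$ to $g'$. The third is *launch*.

A policy that claims, and then plays $x_t$ in $g$ at each time $t\ge1$, has value

$$c(x)=(-\langle x\rangle,\langle x\rangle,1)$$

at $s$. The other two actions try to refute the claim. Because of the priority, an arbitrarily small gain on criterion 1 outweighs the unit loss on criterion 3.

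**Proposition 8** *The vector $c(x)$ is dominated by the value at $s$ of some policy if and only if $x$ is not good.*

**Proof.** By (5), no claim dominates another. Any other value $u$ at $s$ has $u_3=0$. To dominate $c(x)$, it must therefore satisfy

$$u_1\ge-\langle x\rangle,\qquad u_2\ge\langle x\rangle,\qquad u_1+u_2>0. \tag{6}$$

These conditions are sufficient if the first inequality is strict.

After *launch*, (6) says that $F^\pi>0$ and $|X^\pi-\langle x\rangle|\le F^\pi$. By Proposition 6(a), some launching policy dominates $c(x)$ exactly when $x$ is rejected.

After *truncate*, $u_1+u_2>0$ requires ending after finitely many bits $x'_1,\dots,x'_h$. Extend these by zeros to a sequence $x'$. Then $u=(\beta^{h+2}-\langle x'\rangle,\langle x'\rangle,0)$, and (6) becomes

$$0\le\langle x'\rangle-\langle x\rangle\le\beta^{h+2}.$$

By (2), $x$ and $x'$ must agree on the first $h$ positions. The left inequality then forces $x=x'$. When $x=x'$, (6) holds with its first inequality strict. So some truncating policy dominates $c(x)$ exactly when $x$ has finitely many 1s. ■

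We now choose the automaton, using the classical link between infinite branches and recurrent computations [Harel, 1986]. Counter machines compute all computable functions [Minsky, 1967]. There is thus a single machine that parses its choices as

$$0^e1\,0^{n_1}1\,0^{n_2}1\cdots$$

and halts as soon as $(n_1,\dots,n_k)\notin\mathcal T_e$ for some $k\ge1$. Apply Proposition 4 to it, and let $\mathcal M$ be the resulting MDP.

Let $\tau_e\geq1$ be the time assigned to the choice that completes the first block $0^e1$. It is computable and strictly increasing in $e$. Hence

$$e\in I\iff\text{some good sequence has its first 1 at position }\tau_e. \tag{7}$$

Put $r_e=\beta^{\tau_e+1}$. Define $z_e(s)=(-3r_e,3r_e,1)$ and $z_e(g)=(-3r_e,3r_e,0)$. At $g'$ and at the verifier states, let $z_e$ be the value of *end*. At the sink, let it be zero.

**Proposition 9** *In $\mathcal M$, $\operatorname{dist}(z_e,V_\infty)\le4\beta r_e$ if $e\in I$, and $\operatorname{dist}(z_e,V_\infty)\ge r_e$ otherwise.*

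**Proof.** Let $e\in I$, and take $x$ as in (7). Consider a policy that claims at $s$, plays $0,x_1,x_2,\dots$ in $g$, and plays *end* wherever it is available. By (2), its value is within $4\beta r_e$ of $z_e$.

This value is non-dominated at each state separately. At $s$, this is Proposition 8. At $g$, it follows from (5), since all values there have the form $(-a,a,0)$. At $g'$, *end* earns $\beta$ on criterion 1, whereas any other first action gives at most $\beta^2$. At the verifier states, it follows from Proposition 7 and (5). Hence the value belongs to $V_\infty$.

Now let $e\notin I$, and suppose that $\|v^\pi-z_e\|<r_e$. Criterion 3 shows that $\pi$ claims at $s$, so $v^\pi(s)=c(x)$ for some $x$. By (2), the first 1 of $x$ is at position $\tau_e$. By (7), $x$ is not good.

Since $r_e\le\beta^2$, the gaps noted above force $\pi$ to play *end* at time 0 in $g'$ and in every verifier state. Its later decisions in those states thus affect no initial state other than $s$. By Proposition 8, we can change these later decisions, together with the action at $s$, so as to dominate $c(x)$. The values at all other states stay the same. Hence $v^\pi\notin V_\infty$. ■

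With Proposition 3, this shows that NEAR is $\Sigma^1_1$-complete on $\mathcal M$. The ratio $1/(4\beta)$ between the two cases can be made as large as we wish by increasing $E$.

Suppose that finite sets $U_t$ of rational vectors converge to $V_\infty$ in Hausdorff distance. Then $e\in I$ exactly when $\operatorname{dist}(z_e,U_t)<r_e/2$ for all large $t$. This condition is arithmetical in the sequence $(U_t)$, which therefore cannot be hyperarithmetical. Part 3 of Theorem 1 is proved.

This lower bound also holds if policies are compared at the single initial state $s$. Indeed, Proposition 8, (2) and (7) give the same gap for the distance from $z_e(s)$ to the non-dominated values at $s$.

### Cores without priority

Choose two criteria of the core and give zero rewards to all others. Dominance is then componentwise.

**Proposition 10** *From a counter machine without choices, one can compute an MDP, a rational vector $z$ and a rational $r>0$ such that $z\in V_\infty$ if the machine halts, and $\operatorname{dist}(z,V_\infty)\ge r$ otherwise.*

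**Proof.** By Proposition 4, the machine halts exactly when $0^\omega$ is rejected. Let $\ell_1\ne\text{end}$ be the label of the first transition on the word of $0^\omega$. Take the verifier with rewards $(-X,X)$, and add two states.

- State $s$ has actions *launch* and *idle*. The latter has weight $\beta$ to $p^+$ and reward $\beta\varepsilon(\kappa_{\rm end},-\kappa_{\rm end})$.
- State $s'$ has an action *stop*, with zero reward and no weights. It also has an action *probe*, with weight $\beta$ to $p^+$ and reward $\beta\varepsilon(1+\kappa_{\ell_1},1-\kappa_{\ell_1})$.

If $p^+$ plays $\ell$ at time 1, its $X$-value from that time is within $4\beta$ of $\varepsilon\kappa_\ell$, and equals it when $\ell$ is *end*. This has two consequences. First, *idle* has value zero if $\ell$ is *end*, and norm greater than $\beta\varepsilon$ otherwise. Second, *probe* has two positive coordinates if $\ell=\ell_1$, and a negative coordinate otherwise. Its coordinates always sum to $2\beta\varepsilon$.

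Let $z$ be the value of the policy that idles, stops and always ends, so that $z(s)=z(s')=0$. Let $r=\beta^{C_0+2}$.

Suppose that the machine halts and $v^\pi\ge z$. Equality holds at the verifier states by Proposition 7. It holds at $s$ because the two coordinates there sum to zero. By Proposition 6(b), $\pi$ cannot launch. So it idles, and $p^+$ ends at time 1. Probing would then give a negative coordinate, so $\pi$ stops at $s'$. Thus $v^\pi=z$, and $z\in V_\infty$.

Suppose that the machine does not halt and $\|v^\pi-z\|<r$. Then $\pi$ stops at $s'$ and ends at time 0 in all verifier states.

If $\pi$ launches, then $|X^\pi|<r$. Proposition 5 excludes a fault or a wrong letter at time 1. A common end at time 1 would give $X^\pi=\beta^{C_0+1}>r$. So $p^+$ plays $\ell_1$ at time 1, and replacing *stop* with *probe* dominates $v^\pi$.

If $\pi$ idles, then $v^\pi=z$. This value is dominated by the policy that launches at $s$, probes at $s'$, ends at time 0 in the verifier, and follows the word of $0^\omega$ from time 1 on.

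In both cases $v^\pi\notin V_\infty$. ■

NEAR is therefore $\Sigma^0_1$-hard, and a finite set within Hausdorff distance $r/3$ of $V_\infty$ would decide halting. Together with Propositions 1 and 2, this proves part 2 and completes the proof of Theorem 1.

## 6 Conclusion

We have classified all importance orders by the difficulty of locating the optimal values of deterministic Markov policies at an infinite discounted horizon. An algorithm converging in Hausdorff distance exists exactly when the core contains no priority. Otherwise, the finite-horizon multicriteria algorithm of [Perny *et al.*, 2005] has no such extension, however it is modified.

The obstacle lies in selecting the non-dominated values. The full set $W_\infty$ is approximated geometrically fast by $W_t$, but its limit must be known exactly to tell which of its points are optimal. The class of policies also matters. With randomized policies and one initial state, the values form a computable polytope, and NEAR is decidable by linear real arithmetic. Our verifier relies on all histories that reach a state at the same time receiving the same action. We leave open the corresponding classification for deterministic history-dependent policies.
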